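# Memory Lower Bounds for Max-Min Fair Sequential Price Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent valuations, a sequential price mechanism that maximizes welfare or revenue needs to know only which agents and items remain. Brero et al. (2021) observed that this fails for max-min fairness, the expected value of the worst-off agent. We determine how badly it fails. For general independent valuations whose nonzero values lie in $[1,H]$, the worst-case loss is a factor $\Theta(\log H)$ as $H$ grows. For values in $\{0,1,H\}$ it is exactly $1+(H-1)H^{-H/(H-1)}$. With $b$ further bits of history, the loss is $1+\log H/(b+1)$, up to factors polylogarithmic in $\log H$ and the number of agents. When the range of values is unrestricted, independence saves almost no memory, even with $n$ unit-demand agents and $n$ items. A mechanism with $B$ memory states in total, updated round by round, then guarantees a $B/n!$ fraction of the optimum and no more, up to polynomial factors in $n$, for $n\le B\le n!$.

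## 1 Introduction

A *sequential price mechanism* (SPM) approaches agents one at a time and lets each buy from the remaining items at posted prices. These mechanisms are easy for participants to understand (Pycia and Troyan, 2023), and they approximate optimal revenue in many settings (Chawla et al., 2010). The designer's task is harder, since the best next offer can depend on everything that has happened so far.

Brero et al. (2021) proposed learning SPMs by reinforcement learning, and asked which statistic of the history a policy must be given. They proved two complementary results. For welfare or revenue with independent valuations, the sets of remaining agents and items suffice (their Proposition 5). For correlated valuations, an exactly optimal policy can require $\Omega(n\log n)$ bits with $n$ agents and $n$ items, the order of a full allocation (their Theorem 1).

Their third objective, max-min fairness, is not covered by the first result. A footnote explains why: whether a risk is worth taking depends on how well off the earlier agents are. In their max-min experiment, which has correlated values, access to the allocation also has a large effect on learning. This leaves open whether, under independence, the small statistic is at least approximately sufficient, or becomes so after a few bits are added.

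**Our Contribution.** We answer both questions. In all our lower bounds the valuations are independent, and the benchmark is the best SPM.

1. Suppose nonzero values lie in $[1,H]$. The worst-case loss from seeing only the remaining agents and items is between $1+\frac14\ln H$ and $H\ln H/(H-1)$. We find it exactly when there are two nonzero values. For values in $\{0,1,2\}$, for example, the statistic guarantees $4/5$ of the optimum and no more (Theorem 1).
2. Any $b$ additional bits can leave a loss of $\Omega\big(\log H/((b+1)(\log\log H)^2)\big)$. A matching upper bound holds up to factors polylogarithmic in $n$ and $\log H$ (Theorem 2).
3. With $n$ unit-demand agents, $n$ items and an unrestricted range, even a polynomial approximation requires $\log_2 n!-O(\log n)$ bits of memory, if the memory is updated round by round. This is within $O(\log n)$ bits of what exact optimality requires. The remaining agents and items alone can lose a factor $n!/2^{O(n)}$ (Theorem 3 and Corollary 1).

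The first two lower bounds use monotone valuations with complementarities, and many items. The third uses a range $H$ that is doubly exponential in $n\log n$. The first result shows that a loss this large requires such a range.

The results have a common source. The expected minimum is an integral, over thresholds $\theta$, of the probability that every agent receives at least $\theta$. The threshold therefore acts as a hidden variable shared by all agents. A purchase can reveal which thresholds still matter, even though it reveals nothing about the remaining agents.

**Further Related Work.** Chakraborty et al. (2010) bound the gain from adaptivity for revenue with identical items, and note that the remaining buyers and supply determine an optimal decision. Agrawal et al. (2020) study the complexity of choosing the order. Work on max-min allocation, offline (Bansal and Sviridenko, 2006) or with arriving items (Kawase and Sumita, 2022), compares algorithms to the best allocation and places no limit on memory. We know of no earlier quantitative bounds for the questions studied here.

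In reinforcement learning, the minimum or maximum of the rewards is a standard non-cumulative objective (Cui and Yu, 2023). It can be handled by adding the running extremum to the state (Veviurko et al., 2024), and we use this device in one proof. An SPM cannot use it, because it observes purchases and not values. Our hidden-variable view resembles multi-model and latent Markov decision processes (Steimle et al., 2021; Kwon et al., 2021), where the hidden variable is part of the model. We also borrow the triangular graph of Karp et al. (1990), and our differential inequality is in the spirit of randomized ski rental (Karlin et al., 1994).

## 2 Preliminaries

**Economic Framework.** A *setting* has $n$ agents and $m$ items. Agent $i$ has a valuation $v_i:2^{[m]}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. Valuations are drawn **independently** across agents, from known distributions with finite support. A *unit-demand* agent values a bundle at its best item. For $H>1$, a setting is *$H$-bounded* if every bundle value lies in $\{0\}\cup[1,H]$.

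If agent $i$ receives bundle $x_i$, we write $X=\min_i v_i(x_i)$. The objective is $\mathbb E[X]$.

**Sequential Price Mechanisms.** In each round, the mechanism takes an *action*: it selects an unvisited agent and posts nonnegative item prices. The agent buys a utility-maximizing bundle of the available items. Ties are broken by a fixed rule that selects an inclusion-minimal maximizer. The mechanism observes only the bundle.

A *policy* maps histories to actions. Its value is $\mathrm{val}(\pi)=\mathbb E[X]$, and $\mathrm{OPT}$ is the largest value of any policy. We take policies to be deterministic. Upper bounds on their values extend to random mixtures.

**Statistics and Memory.** The *residual setting* $\rho$ consists of the unvisited agents and unsold items, and is initially $\rho^0$. We consider three classes of policies.

- A *residual policy* chooses its action as a function of $\rho$. We write $\mathrm{RES}$ for the best value of such a policy.
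- A *$b$-bit policy* chooses its action as a function of $\rho$ and of $b$ further bits. These bits may be an arbitrary function of the history.
- A *$B$-state automaton* has $B$ memory states in total. The state determines the action. The state and the purchase determine the next state, or a decision to halt. Naming a visited agent also halts the mechanism, and unvisited agents then receive nothing.

Automata model recurrent policies with finite memory. When $m=n$, every residual policy is an automaton with at most $4^n$ states.

## 3 Characterization Results

We begin with the loss from using the residual setting alone. The *worst-case ratio* of a class of settings is the supremum of $\mathrm{OPT}/\mathrm{RES}$ over its members with $\mathrm{OPT}>0$.

**Theorem 1.** *For general independent valuations and $H>1$, the worst-case ratio is*

*(a) between $1+\frac14\ln H$ and $\frac{H\ln H}{H-1}$ for $H$-bounded settings;*

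*(b) exactly $1+(H-1)H^{-H/(H-1)}$ for settings with values in $\{0,1,H\}$;*

*(c) exactly $L$ for settings with at most $L$ distinct nonzero values.*

*The lower bounds hold for monotone valuations. Those in (a) and (c) use six agents.*

The proof is in Appendix A. For the upper bounds in (a) and (b), imagine a designer who can see the running minimum. A residual policy can imitate this designer while always pretending that the running minimum is $\lambda$. Comparing the two for every $\lambda$ gives a differential inequality for the designer's value.

### 3.1 Forcing a Mechanism to Forget

Lower bounds face an obstacle. The residual setting displays the first purchase as soon as it is made, and a policy may preserve this information through its choice of order and prices. We overcome this with a general reduction.

**Definition 1 (Bottleneck process).** A bottleneck process has finitely many nodes in $T$ layers, a start node in the first layer, and an additional terminal node. Each nonterminal node has finitely many actions. An action draws a triple $(z',o,v)$ from a finite distribution, using fresh randomness. Here $z'$ is the next node, which is terminal or lies in a later layer, $o$ is an observation, and $v$ is a value.

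A *strategy* sees the nodes and observations, and earns the minimum of the values drawn. It has *width $B$* if, over all histories, it uses at most $B$ different actions at each node.

**Lemma 1.** *Consider a bottleneck process with $T$ layers whose values lie in a set $\mathcal V\subseteq[0,H]$ containing $0$ and $H$. For every $\delta>0$, there is a setting with $3T$ independent agents and monotone $\mathcal V$-valued valuations in which*

*(i) $\mathrm{OPT}$ is at least the value of every strategy, and*

*(ii) for every $b\ge0$, each $b$-bit policy earns at most $\delta$ more than the best strategy of width $2^b$.*

The proof is in Appendix A.2. Each agent passes a message to the next by buying one item from a shared pool. The next agent buys the rest of the pool, which erases the message. Random keys make any other order of visits almost certain to fail.

The reduction gives the lower bounds in parts (a) and (c).

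**Proposition 1.** *Let $L\ge2$ and $\gamma>1$. For six agents with monotone valuations and values in $\{0,1,\gamma^2,\dots,\gamma^{2(L-1)}\}$, the worst-case ratio is at least $1+(L-1)\frac{\gamma-1}{\gamma+1}$.*

*Proof.* The start node draws and reveals a value $Y\in\{1,\gamma^2,\dots,\gamma^{2(L-1)}\}$ with
$$\Pr[Y\ge\gamma^{2l}]=\frac{\gamma^{1-l}}{\gamma+1}\qquad(1\le l<L).$$
Summing tails gives $\mathbb E\min(Y,\gamma^{2l})=\gamma^l$.

The process then moves to a single second node. There, action $l\in\{0,\dots,L-1\}$ yields $\gamma^{2l}$ with probability $\gamma^{-l}$ and $0$ otherwise, and ends the process. Every strategy of width one earns $1$. Choosing $l$ so that $\gamma^{2l}=Y$ earns
$$\mathbb E\sqrt Y=1+\sum_{l=1}^{L-1}(\gamma^l-\gamma^{l-1})\frac{\gamma^{1-l}}{\gamma+1}=1+(L-1)\frac{\gamma-1}{\gamma+1}.$$
Apply Lemma 1 with $b=0$ and $\delta\to0$. ∎

As $\gamma\to\infty$, the bound tends to $L$. With $\gamma^{2(L-1)}=H$ and $L\to\infty$, it tends to $1+\frac14\ln H$. Part (b) uses a longer process, given in Appendix A.3.

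## 4 The Value of Additional Memory

If values were observed, a policy could store the running minimum rounded down to a power of two. This would give a 2-approximation with $O(\log\log H)$ extra bits. Because only purchases are observed, a constant approximation needs exponentially more.

**Theorem 2.** *Let $H$ be sufficiently large, and let $b\ge0$ be an integer.*

*(a) There is an $H$-bounded setting with $O(\log\log H)$ independent agents and monotone valuations in which every $b$-bit policy $\pi$ satisfies*
$$\mathrm{val}(\pi)\le O\!\left(\frac{(b+1)(\log\log H)^2}{\log H}\right)\mathrm{OPT}.$$

*(b) Every $H$-bounded setting with $n$ independent agents has a $b$-bit policy $\pi$ satisfying*
$$\mathrm{OPT}\le O\!\left(1+\frac{\log H\cdot\log(n\log H)}{b+1}\right)\mathrm{val}(\pi).$$
*Its bits can be updated from their previous values, the residual setting and the latest purchase.*

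The proof is in Appendix B.1. In the lower bound, each leaf of a tree is an action that is good for about half of the thresholds. The process climbs from a random leaf to the root, and at each node the strategy must pick a leaf below it. Repeating the initial leaf keeps half of the thresholds alive. A strategy with few actions per node has to keep switching leaves, and few thresholds survive all the switches.

**Unit-Demand Agents.** We next let the range of values grow with $n$. Over almost the whole range of memory sizes, each extra bit then doubles the guarantee, up to polynomial factors overall.

**Theorem 3.** *Let $n\ge2$.*

*(a) There is a setting with $n$ independent unit-demand agents and $n$ items in which, for every $B$, each $B$-state automaton earns at most*
$$O\!\left(\frac{B\,n^4\log n}{n!}\right)\mathrm{OPT}.$$
*This setting is $H$-bounded with $\log H=\Theta(n!\cdot n^2\log n)$.*

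*(b) In every setting with $n$ agents and $n$ items, and for every $B\ge n$, some $B$-state automaton earns at least $\min\{1,\lfloor B/n\rfloor/n!\}\cdot\mathrm{OPT}$.*

The proof is in Appendix B.2. We assign a different scale of values to each ordering of the items. Almost all of the objective then comes from profiles in which the agents happen to draw the same scale, so they behave as if perfectly correlated. A serial dictatorship serves all these profiles, but its next agent is a random function of all purchases so far.

This theorem relies on the memory being updated round by round. An arbitrary function of the history could simply name the next agent.

**Corollary 1.** *For $n$ independent unit-demand agents and $n$ items, the worst-case ratio is between $n!/2^{O(n)}$ and $n!$. For $H$-bounded unit-demand settings, it is $(\log H)^{1-o(1)}$.*

*Proof.* The first lower bound is Theorem 3(a) with $B=4^n$. For the upper bound, the automaton built for Theorem 3(b) with $B=n$ follows a single run, which a residual policy can also do. For the last claim, take the largest $n$ whose setting is $H$-bounded. Then $n!=(\log H)^{1-o(1)}$ and $2^{O(n)}=(\log H)^{o(1)}$. Theorem 1(a) supplies the upper bound. ∎

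**Small Policies are Insufficient.** The same construction applies to policies that see the entire history but have short descriptions, such as a fixed network architecture with $D$ bits of parameters.

**Proposition 2.** *Fix any family of at most $2^D$ policies for $n$ agents and $n$ items. There is a setting with independent unit-demand agents in which every member earns at most $O(n^2(D+1)/n!)\cdot\mathrm{OPT}$.*

## 5 Conclusion

Under independence, the remaining agents and items are an approximately sufficient statistic for max-min fairness when values have a small range. They can be far from sufficient otherwise. For general valuations, the extra memory needed for a constant approximation is nearly proportional to $\log H$. With an unrestricted range, even unit-demand agents can require about as much memory as the full allocation.

Two gaps remain. The leading constant in Theorem 1(a) is between $1/4$ and $1$, and we have not determined it. For unit-demand agents, we do not know whether the ratio $(\log H)^{1-o(1)}$ is in fact $\Theta(\log H)$.

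## A Omitted Proofs of Section 3

### A.1 The Upper Bounds in Theorem 1

An action $a$ at $\rho$ produces a new residual setting $\rho'$ and a value $v$ for the visited agent. By independence, the law of $(\rho',v)$ depends only on $(\rho,a)$, even conditionally on the valuations of all earlier agents.

**Part (c).** Fix $\theta>0$. Put $p(\rho)=1$ if no agents remain, and otherwise
$$p(\rho)=\max_a\mathbb E[\mathbf 1\{v\ge\theta\}\,p(\rho')].$$
By backward induction, the maximizers form a residual policy that maximizes $\Pr[X\ge\theta]$ among all policies. Hence every policy satisfies $\theta\Pr[X\ge\theta]\le\mathrm{RES}$. Summing over the $L$ nonzero values gives $\mathrm{OPT}\le L\cdot\mathrm{RES}$. In particular, $\mathrm{RES}>0$ whenever $\mathrm{OPT}>0$.

**Parts (a) and (b).** For $y\in[0,H]$, put $V(\rho,y)=y$ if no agents remain, and otherwise
$$V(\rho,y)=\max_a\mathbb E\big[V(\rho',\min\{y,v\})\big].$$
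By induction, $V(\rho,\cdot)$ is nondecreasing and 1-Lipschitz, and $V(\rho,0)=0$. The recursion describes a designer who sees the running minimum, so $\mathrm{OPT}\le V(\rho^0,H)$. Write $u(\lambda)=V(\rho^0,\lambda)$.

For $\lambda\in[1,H]$, let $\pi_\lambda$ be the residual policy that, at each $\rho$, plays a maximizer for $V(\rho,\lambda)$. Under this action,
$$V(\rho,\lambda)\le\mathbb E[\mathbf 1\{v>0\}\,V(\rho',\lambda)].$$
Iterating gives
$$u(\lambda)\le\lambda\Pr\nolimits_{\pi_\lambda}[X>0].\tag{1}$$

Now take $\lambda'<\lambda$ such that no possible value lies in $(\lambda',\lambda)$. Use the same action to bound $V(\rho,\lambda')$ from below. The terms with $v\le\lambda'$ cancel, so
$$V(\rho,\lambda)-V(\rho,\lambda')\le\mathbb E\big[\mathbf 1\{v\ge\lambda\}\,(V(\rho',\lambda)-V(\rho',\lambda'))\big].$$
Iterate and let $\lambda'\uparrow\lambda$. Wherever $u$ is differentiable, we obtain
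$$u'(\lambda)\le\Pr\nolimits_{\pi_\lambda}[X\ge\lambda].\tag{2}$$

In an $H$-bounded setting, $X\ge\mathbf 1\{X>0\}+(\lambda-1)\mathbf 1\{X\ge\lambda\}$. Put $g=u/\mathrm{RES}$. By (1) and (2), almost everywhere,
$$\frac{g(\lambda)}\lambda+(\lambda-1)g'(\lambda)\le1,\qquad\text{that is,}\qquad\Big(\frac{\lambda-1}\lambda\,g(\lambda)\Big)'\le\frac1\lambda.$$
Since $g$ is Lipschitz, we may integrate from $1$ to $H$. This gives $g(H)\le H\ln H/(H-1)$, proving (a).

If values lie in $\{0,1,H\}$ and $\lambda>1$, then $X=\mathbf 1\{X>0\}+(H-1)\mathbf 1\{X\ge\lambda\}$. Thus $g/\lambda+(H-1)g'\le1$. With $c=1/(H-1)$, this reads $(\lambda^cg)'\le c\lambda^c$. Also, $g(1)\le1$ by (1). Since $c/(c+1)=1/H$, integration gives
$$H^cg(H)\le1+\frac{H^{c+1}-1}{H}.$$
Therefore $g(H)\le1+(H-1)H^{-H/(H-1)}$, proving (b). ∎

### A.2 Proof of Lemma 1

Run the process in $T$ stages. In stage $t$, any node outside layer $t$, including the terminal node, has a single action. This action stays at the node, gives an empty observation and yields value $H$. These waiting steps change no payoff.

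**Messages.** Agent $l\in[3T]$ converts an input message in a set $\Sigma_{l-1}$ into an output message in a set $\Sigma_l$. The set $\Sigma_0$ contains only the start node. Stage $t$ has three agents, with the following permitted conversions.

- The *chooser* $3t-2$ converts a node $z$ into $(z,a)$, for any action $a$ of $z$ in this stage. Its value is $H$.
- The *sampler* $3t-1$ privately draws an independent outcome $(z',o,v)$ for each pair $(z,a)$. It converts $(z,a)$ into $(z',o)$ with value $v$. If $v=0$, it has no conversion for this input.
- The *eraser* $3t$ converts $(z',o)$ into $z'$. Its value is $H$.

**Items and valuations.** Fix an integer $M\ge3TH/\delta$. The items form disjoint pools $P_l=\Sigma_l\times[M]$ for $l\in[3T]$, and we set $P_0=\emptyset$. Agent $l$ also draws a private uniform key $\kappa_l\in[M]$. For each permitted conversion $\sigma\to\sigma'$ and each $\kappa\in[M]$, the agent *lists* the bundle
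$$\big(P_{l-1}\setminus\{(\sigma,\kappa)\}\big)\cup\{(\sigma',\kappa_l)\}$$
at the value of that conversion. Any set of items is worth as much as its best listed subset, or $0$ if it has none.

These valuations are independent and monotone. By the tie-breaking rule, each agent buys a listed bundle or nothing.

Suppose agents $1,\dots,l$ are visited in order and all buy. Then $P_1,\dots,P_{l-1}$ are exhausted, one item $(\sigma,\kappa_l)$ is missing from $P_l$, and later pools are untouched. The residual setting is thus determined by $(l,\sigma,\kappa_l)$, and agent $l+1$ can only perform conversions with input $\sigma$.

**Part (i).** Visit the agents in order, and offer zero prices to samplers and erasers. For a chooser, put price $H+1$ on the output items that name an unwanted action, and price $0$ on all other items. This reproduces the payoff of any strategy.

**Part (ii).** Fix a $b$-bit policy $\pi$. If it visits the agents in any other order, some agent $l+1$ precedes agent $l$. If $l+1$ buys, only one item of $P_l$ remains. Agent $l$ can then obtain positive value only if that item carries the key $\kappa_l$. This has probability $1/M$, since $l$ has not been visited. Runs that are out of order therefore contribute at most $3TH/M\le\delta$.

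For the other runs, condition on all keys. Define a strategy that simulates $\pi$, feeding it the purchases that correspond to the process history. At a node $z$ in layer $t$, the strategy plays the action bought by chooser $3t-2$ at the prices posted by $\pi$.

With the keys fixed, $z$ determines the residual setting in that round, and the chooser's valuation is fixed. So $\pi$ posts at most $2^b$ price vectors there, and at most $2^b$ actions arise at $z$. If the simulated policy leaves the prescribed order, or a chooser buys nothing, let the strategy continue with any of the actions that arise at each node. At a node where none arises, it uses one fixed action. The strategy has width $2^b$.

Couple the outcomes of the process with the samplers' draws. Whenever the real run is in order and has $X>0$, the strategy earns the same minimum. Averaging over the keys proves (ii). ∎

### A.3 The Lower Bound in Theorem 1(b)

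Let $y_0=H^{-1/(H-1)}$, and let $y_0<y_1<\dots<y_N=1$ be equally spaced. The process has a start node followed by nodes $1,\dots,N$, each in its own layer.

With probability $y_0$, the start node yields value $1$ and moves to node $1$. With probability $y_j-y_{j-1}$, it yields value $H$ and moves to node $j$. This value is observed. Node $j$ has two actions:

- *Exit* ends the process. It yields $H$ with probability $y_{j-1}^{H-1}$, and $0$ otherwise.
- *Pass* yields $1$ and moves to node $j+1$, or ends the process if $j=N$.

Consider the strategy that always passes after an initial value of $1$, and exits immediately after an initial value of $H$. It earns
$$y_0+\sum_{j=1}^NHy_{j-1}^{H-1}(y_j-y_{j-1}).$$
As $N\to\infty$, this tends to $y_0+1-y_0^H=1+(H-1)H^{-H/(H-1)}$.

A strategy of width one is a set of exit nodes. Consider an exit node $j$. Put $y=y_i$ if the preceding exit node is $i$, and $y=0$ if there is none. The process reaches $j$ with running minimum $1$ with probability $y_{j-1}-y$, and with running minimum $H$ with probability $y_j-y_{j-1}$. So this node contributes
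$$y_{j-1}^{H-1}(y_{j-1}-y)+Hy_{j-1}^{H-1}(y_j-y_{j-1})\le(y_{j-1}^H-y^H)+(y_j^H-y_{j-1}^H)=y_j^H-y^H.$$
The inequality uses $y\le y_{j-1}$ and the convexity of $y\mapsto y^H$.

Runs that never exit contribute $1-y\le1-y^H$, where $y$ now corresponds to the last exit node, or is $0$ if there is none. These bounds telescope to $1$. Apply Lemma 1 with $b=0$, and let $\delta\to0$ and $N\to\infty$. ∎

## B Omitted Proofs of Section 4

### B.1 Proof of Theorem 2

**Part (a).** For an integer $K\ge2$, put $d=\lceil8\ln K\rceil$ and $T=4d$. Choose the largest $K$ with $K(T+1)+1\le\log_2H$. Then $K=\Theta(\log H/\log\log H)$ and $T=O(\log\log H)$. Define
$$h_0=0,\qquad h_k=h_{k-1}+2^{k(T+1)}\quad(1\le k\le K),$$
so that $1\le h_1<\dots<h_K\le H$.

Take a complete tree of height $T$ in which each internal node has $2^{b+1}$ children. It has $N=2^{(b+1)T}$ leaves. Each leaf $r$ has a function $f_r:[K]\to\{\frac12,1\}$, chosen below. Let $F_r$ be the distribution on $\{h_0,\dots,h_K\}$ with
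$$\Pr[v\ge h_k]=2^{-k}f_r(k)\qquad(1\le k\le K).$$
These tail probabilities are nonincreasing, so $F_r$ is well defined.

*The process.* The start node reveals a uniformly random leaf $r_0$, draws a hidden value from $F_{r_0}$, and moves to the parent of $r_0$. At a tree node of height $j$, an action is a leaf $r_j$ below that node. It draws a hidden value from $F_{r_j}$ and moves to the parent, or ends the process if $j=T$.

There are no further observations, so a strategy chooses $r_1,\dots,r_T$ as functions of $r_0$. Given these leaves, its expected payoff is
$$\sum_{k=1}^K(h_k-h_{k-1})\prod_{j=0}^T2^{-k}f_{r_j}(k)=\sum_{k=1}^K\prod_{j=0}^Tf_{r_j}(k).\tag{3}$$

*The functions.* Choose all the numbers $f_r(k)$ independently and uniformly. For a set $S$ of $d$ leaves, let $Y_S=\sum_k\prod_{r\in S}f_r(k)$. Its summands are independent, lie in $[0,1]$, and have mean $(3/4)^d$. Using $c^y\le1+cy$ for $c\ge1$ and $y\in[0,1]$, we get
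$$\mathbb E\big[(7/6)^{dY_S}\big]\le\big(1+(7/8)^d\big)^K\le e.$$

Put $y^*=\log_{7/6}(2N)=O((b+1)\log K)$. By Markov's inequality and a union bound, some $Y_S$ exceeds $y^*$ with probability at most $N^d\cdot e(2N)^{-d}<\frac12$. By symmetry, with probability at least $\frac12$, at least half of the numbers $f_r(k)$ equal $1$. We can therefore fix functions for which this holds and every $Y_S\le y^*$.

*The comparison.* By (3), the strategy that always picks $r_j=r_0$ earns at least $K/2$.

Now consider a strategy of width $2^b$. It has a list of at most $2^b$ leaves at each node. Let $z_j$ be the ancestor of $r_0$ at height $j$, with $z_0=r_0$. Call $j$ *good* if no leaf on the list of $z_j$ lies in the subtree of $z_{j-1}$.

Reveal the path to $r_0$ from the top down. Each height is good with conditional probability at least $\frac12$. The number of good heights thus stochastically dominates $\mathrm{Bin}(4d,\frac12)$. By Hoeffding's inequality, it is below $d$ with probability at most $e^{-d/2}\le1/K$.

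At a good height $j$, the leaf $r_j$ lies outside the subtree of $z_{j-1}$, which contains $r_0,\dots,r_{j-1}$. So $d$ good heights produce $d$ distinct leaves, and then (3) is at most $y^*$. In all cases (3) is at most $K$. The strategy therefore earns at most $y^*+1$.

Lemma 1 with $\delta=1$ gives a setting with $3(T+1)$ agents. In it, $\mathrm{OPT}\ge K/2$, while every $b$-bit policy earns at most $y^*+2$. This proves (a).

**Part (b).** Now let $K=\lfloor\log_2H\rfloor+1$. We show that, for each $s\in[K]$, a statistic with $(2ns+1)^s$ values suffices to earn $\frac s{8K}\mathrm{OPT}$. The claim follows by taking
$$s=\min\{K,\lfloor b/\log_2(2nK+1)\rfloor\},$$
or by Theorem 1(a) if this number is zero.

For $X\in\{0\}\cup[1,H]$,
$$X/2\le\sum_{k=0}^{K-1}2^k\mathbf 1\{X\ge2^k\}\le2X.\tag{4}$$
Let $I$ consist of the $s$ indices with the largest values of $2^k\Pr[X\ge2^k]$ under an optimal policy.

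For $w\in\mathbb R^I_{\ge0}$, let $U(\rho,w)$ be the maximum of $\sum_{k\in I}w_k\Pr[X\ge2^k]$ over policies started at $\rho$. Here $X$ is the minimum over the agents in $\rho$, and is $\infty$ if there are none. For $w^0_k=2^k$, (4) gives $U(\rho^0,w^0)\ge\frac s{2K}\mathrm{OPT}$.

Let $q_{\rho,a,x}(k)$ be the probability that, under action $a$ at $\rho$, the agent buys $x$ and values it at $2^k$ or more. Let $\rho_{a,x}$ be the resulting residual setting. By independence,
$$U(\rho,w)=\max_a\sum_xU(\rho_{a,x},\,w\circ q_{\rho,a,x}),\tag{5}$$
where $\circ$ is the coordinatewise product. As a maximum of nonnegative linear functions, $U(\rho,\cdot)$ is monotone, positively homogeneous and subadditive.

*Rounding.* Let $p_k=U(\rho,e_k)$, where $e_k$ is the $k$th unit vector. Put $\mu=\max_kw_kp_k$, so that $\mu\le U(\rho,w)$. Define $\tilde w\le w$ by rounding each $w_kp_k$ down to a multiple of $\mu/(2ns)$. Set $\tilde w_k=0$ if $p_k=0$ or $\mu=0$. Subadditivity gives
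$$U(\rho,\tilde w)\ge U(\rho,w)-\sum_k(w_k-\tilde w_k)p_k\ge\Big(1-\frac1{2n}\Big)U(\rho,w).\tag{6}$$

*The policy.* Start with $w=w^0$. In each round, round $w$ to $\tilde w$ and play a maximizer of (5) for $\tilde w$. On observing $x$, set $w=\tilde w\circ q_{\rho,a,x}$.

Given $\rho$, the vector $\tilde w$ is determined up to positive scaling by $s$ integers in $\{0,\dots,2ns\}$. Scaling does not change the maximizers, and it commutes with rounding and updating. The policy therefore needs to store only these integers.

By induction on the number $j$ of remaining agents, using $w\ge\tilde w$, (5) and (6), the policy started at $(\rho,w)$ satisfies
$$\sum_kw_k\Pr[X\ge2^k]\ge\Big(1-\frac1{2n}\Big)^jU(\rho,w).$$
For $j=n$ the factor is at least $\frac12$. By (4), the policy earns at least $\frac14U(\rho^0,w^0)\ge\frac s{8K}\mathrm{OPT}$. ∎

### B.2 Proofs of Theorem 3 and Proposition 2

**The upper bound on memory.** With $n$ agents and $n$ items, $X>0$ requires each agent to buy exactly one item. Such a run of an optimal policy is determined by the order in which the items are bought. So at most $n!$ runs contribute to $\mathrm{OPT}$.

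Keep the $\lfloor B/n\rfloor$ runs that contribute most, or all of them if there are fewer. They have at most $B$ proper prefixes in total. Use these prefixes as states, follow the optimal policy on them, and halt on leaving them. This proves Theorem 3(b).

**The construction.** Let $K=n!$ and $\varepsilon=1/(6nK)$. Number the orderings $\omega=(\omega_1,\dots,\omega_n)$ of the items by $k(\omega)\in\{0,\dots,K-1\}$, and put $h_\omega=\varepsilon^{-nk(\omega)}$.

A *schedule* $f$ assigns an agent to each prefix $\omega_{<t}=(\omega_1,\dots,\omega_{t-1})$, for $t\in[n]$. This agent must differ from those assigned to the shorter prefixes of $\omega_{<t}$. For each $\omega$, the map $t\mapsto f(\omega_{<t})$ is then an ordering of the agents.

Given $f$, each agent independently draws a type $\omega$ with probability $\varepsilon^{k(\omega)}/Z$, where $Z=\sum_{k<K}\varepsilon^k$. If agent $i$ has type $\omega$ and $i=f(\omega_{<t})$, its item values are
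$$v_i(\omega_j)=\begin{cases}3h_\omega&j<t,\\ h_\omega&j=t,\\0&j>t.\end{cases}$$
The setting is $H$-bounded for $H=3\varepsilon^{-n(K-1)}$, and $\log H=\Theta(n!\cdot n^2\log n)$.

Say that a policy *serves* $\omega$ if it obtains $X>0$ when all agents have type $\omega$. Let $S_f(\pi)$ be the number of orderings that $\pi$ serves.

**Lemma 2.** *For every schedule $f$ and policy $\pi$, we have $\mathrm{val}(\pi)\le\frac{S_f(\pi)+1}{n!}\mathrm{OPT}$.*

*Proof.* Suppose all agents have type $\omega$. Agent $f(\omega_{<t})$ values only $\omega_1,\dots,\omega_t$. By induction on $t$, we have $X>0$ exactly when this agent receives $\omega_t$ for every $t$, and then $X=h_\omega$. The profile has probability $\varepsilon^{nk(\omega)}Z^{-n}$. So each served ordering contributes exactly $Z^{-n}$.

Next consider a profile whose type indices $k_1,\dots,k_n$ are not all equal, and let $k$ be the smallest. Here $X\le3\varepsilon^{-nk}$, so the profile contributes at most $3Z^{-n}\varepsilon^{\sum_i(k_i-k)}$. Summing over $k$ and over the nonzero vectors $(k_i-k)_i$ bounds the total from these profiles by
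$$3KZ^{-n}\big((1-\varepsilon)^{-n}-1\big)\le6Kn\varepsilon Z^{-n}=Z^{-n}.$$
Hence $\mathrm{val}(\pi)\le(S_f(\pi)+1)Z^{-n}$.

Finally, consider the policy that posts zero prices and, after purchases $\omega_1,\dots,\omega_{t-1}$, visits $f(\omega_{<t})$. It serves every ordering, so $\mathrm{OPT}\ge n!\,Z^{-n}$. ∎

We now draw $f$ at random, from shorter prefixes to longer ones. Each prefix receives a uniformly random eligible agent, using fresh randomness.

**Lemma 3.** *For each policy $\pi$ fixed before $f$ is drawn, there is a random variable $N_\pi\ge S_f(\pi)$ with $\mathbb E[e^{N_\pi/(3n^2)}]\le e$. It depends on the prices of $\pi$ only through their comparisons with the numbers $h_\omega$, and only on histories of single-item purchases.*

*Proof.* Define the *shadow run* of $\pi$ on $\omega$ as follows. In each round, give the visited agent the first item, in the order $\omega$, that is available and costs at most $h_\omega$. The run is void if there is no such item or the policy halts early. Otherwise, let $M_t(\omega)$ be the agent who receives $\omega_t$. The shadow run does not depend on $f$.

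If $\pi$ serves $\omega$, its real run equals its shadow run. Indeed, agent $f(\omega_{<t})$ buys $\omega_t$, so this item costs at most $h_\omega$ and gives utility at most $h_\omega$. An earlier available item costing at most $h_\omega$ would give utility at least $2h_\omega$, so there is none.

Let $N_\pi$ count the orderings $\omega$ whose shadow run is not void and that satisfy $f(\omega_{<t})=M_t(\omega)$ for all $t$. We have shown that $N_\pi\ge S_f(\pi)$.

Put $\lambda_s=(1+1/n)^s/(3n^2)$, so that $\lambda_s\le1/n^2$ for $s\le n$. Consider a prefix $\alpha$ of length $n-s$, and condition on the values of $f$ at its proper prefixes. Let $A$ be any fixed set of completions of $\alpha$ whose shadow runs are not void. Let $N(A)$ count those $\omega\in A$ with $f(\omega_{<t})=M_t(\omega)$ for all $t>n-s$. We claim that
$$\mathbb E\big[e^{\lambda_0N(A)}\big]\le\exp(\lambda_s|A|/s!).\tag{7}$$

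For $s=0$ this holds with equality. For $s\ge1$, the agent $f(\alpha)$ is uniform among $s$ eligible agents. If $f(\alpha)=i$, only orderings in
$$A_i=\{\omega\in A:M_{n-s+1}(\omega)=i\}$$
can be counted. Given $f(\alpha)$, the schedules on the subtrees of the $s$ one-item extensions of $\alpha$ are independent. By induction, the conditional expectation is at most $e^{y_i}$, where
$$y_i=\lambda_{s-1}|A_i|/(s-1)!\le s\lambda_{s-1}\le1/n.$$
In this range $e^{y_i}\le1+(1+1/n)y_i$. The sets $A_i$ are disjoint, so averaging over $i$ gives at most $1+\lambda_s|A|/s!$. This proves (7).

Applying (7) to the empty prefix gives $\mathbb E[e^{\lambda_0N_\pi}]\le e^{\lambda_n}\le e$. ∎

**Proof of Proposition 2.** By Lemma 3, some schedule satisfies $\sum_\pi e^{N_\pi/(3n^2)}\le e\,2^D$, where the sum is over the family. For this schedule, every member has $S_f(\pi)\le3n^2(1+D\ln2)$. Apply Lemma 2. ∎

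**Proof of Theorem 3(a).** The claim is trivial for $B>n!$, so let $B\le n!$. Label the initial state $1$. The variable $N_\pi$ of an automaton is determined by three pieces of data for each state:

- the agent it names;
- the position of each of its $n$ prices among the $K$ numbers $h_\omega$;
- its transition on each of the $n$ single-item purchases.

Thus $B$-state automata give rise to at most
$$C_B=\big(n(K+1)^n(B+1)^n\big)^B$$
different variables, and $\ln C_B=O(Bn^2\log n)$. Choose one automaton for each variable, and call the resulting set $\mathcal A_B$. By Lemma 3, some schedule satisfies
$$\sum_{B=1}^{n!}\frac{2^{-B}}{C_B}\sum_{\pi\in\mathcal A_B}e^{N_\pi/(3n^2)}\le e.$$
For this schedule and every $B\le n!$, each $B$-state automaton has
$$S_f(\pi)\le3n^2(1+B\ln2+\ln C_B)=O(Bn^4\log n).$$
Lemma 2 completes the proof. ∎
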